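# Flat Networks Are Sparse: Provable Pruning from Noise Tolerance Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a network whose accuracy survives Gaussian noise on its weights can be pruned, and we determine how far. Suppose each weight $w$ receives noise of variance $\sigma^2$, and let $K=\sum w^2/(w^2+\sigma^2)$. This is at most twice the KL term of the usual PAC-Bayes bound. For any network with $\eta$ neurons and no parameter sharing, our algorithm keeps $(1+\gamma)K+O_\gamma(S\eta^{3/2}/\varepsilon)$ weights and matches the risk of the noisy network within $\varepsilon$. Here $S$ bounds each neuron's sum of sensitivities. Both terms are optimal for constant $\varepsilon$. A second algorithm replaces any ReLU network under isotropic noise by one with $\tilde O(\mathrm{KL}+\eta)$ weights, counting inputs as neurons, with no assumption on the data. The bounds contain no Lipschitz constant, product of norms or smoothness parameter. We also compress arbitrary posteriors of small KL divergence.

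## 1 Introduction

Trained networks usually have far more weights than they need, and removing the excess saves memory and inference time. Pruning also bears on generalization, because a network that compresses well has a good generalization bound [3, 11]. Baykal et al. [1], whose sensitivity-based algorithm SiPP is our starting point, stress this connection. It raises a basic question: which property of a network determines how many weights must be kept?

Existing guarantees bound the error made in each layer and follow it to the output. In [1] this costs a factor for sign cancellation and a condition number containing the Frobenius norms of all later layers. Other analyses pay a product of operator norms, or assume that the network acts almost linearly on the compression error.

These quantities are proxies for one that can be measured directly, namely how much random noise the weights tolerate. Noise tolerance, or *flatness*, is also what PAC-Bayes bounds use. Gaussian perturbations are dense, however, so tolerating them has no obvious consequence for sparse weights.

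We show that flatness is enough. On a fixed input, a neuron uses its weights only through one inner product. We draw sparse weights for which this inner product has almost the same *distribution* as under Gaussian noise. Later layers cannot amplify an error in total variation, so their stability is irrelevant.

Our contributions are as follows.

1. **A sharp pruning law.** For arbitrary activations and depth, about $K+O(S\eta^{3/2})$ weights suffice (Theorem 5). The coefficient of $K$ and the order of the second term are optimal, even if the pruned network may be retrained (Theorem 9).
2. **Near-linear size without sensitivities.** A dithering construction makes the sampling error independent of the input. It prunes sign networks to $\tilde O(K+\eta)$ weights (Theorem 6) and compresses ReLU networks to $\tilde O(\mathrm{KL}+\eta)$ weights (Theorem 7).
3. **A converse to compression-based generalization bounds.** Any posterior over a ReLU network, Gaussian or not, is matched by a network with $\tilde O(\eta(1+\mathrm{KL}/\varepsilon^2))$ weights (Theorem 8).

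## 2 Related Work

**Provable pruning.** Sensitivity sampling of weights was developed in [1, 2]. Random compression under operator-norm bounds appears in [5, 6, 7]. Arora et al. [3] and Kuditipudi et al. [4] start from noise stability, but express it through Jacobian cushions and an interlayer smoothness assumption. We use only the risk of the noisy network. To our knowledge, no earlier result derives a sparse network from that quantity alone.

**Flatness and description length.** The connection goes back to [8, 9] and underlies the PAC-Bayes bounds of [10]. Havasi et al. [12] encode a posterior sample in about $\mathrm{KL}$ bits, but the decoded network is dense and no cheaper to evaluate. Buzaglo et al. [13] show that a narrow teacher gives the set of good solutions a large prior volume, and Theorem 8 is a converse. Vaintrob and Hänni [14] relate low entropy to width reduction for Bayesian networks in the mean-field scaling. Pruning by signal-to-noise ratio is an established heuristic [15, 16].

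**Techniques.** The correspondence between Bernoulli and Gaussian dropout, and the reduction of weight noise to one scalar per neuron, come from [17, 18]. Lemma 2 is a central limit theorem in the spirit of [20]. Lemma 3 is an analogue, for sampling, of dithered quantization [21]. Its truncation of a nearly positive signed density follows an idea of Lou, Bresler and Pananjady [22]. We also use the randomized Hadamard transform [23], the folding approximation of the Euclidean norm [24], and the conditioning argument known as presampling or pinning [25, 26].

## 3 Background

**Network notation.** A network has neurons $i=1,\dots,\eta$. Neuron $i$ computes $z_i=\langle\theta_i,a_i\rangle$, where $a_i\in\mathbb R^{n_i}$ is a fixed measurable function of the input $x$ and of $z_1,\dots,z_{i-1}$. The output $f_\theta(x)$ is a measurable function of $x$ and $z$. A bias is a weight on a constant coordinate. This model allows any activation, normalization or skip connection. It does not allow two neurons to share a weight.

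A *ReLU network* is the layered case $z^\ell=W^\ell a^{\ell-1}$, with $a^0=(x,1)$, $a^\ell=(\mathrm{ReLU}(z^\ell),1)$ and output $z^L$. We write $\bar\eta=\eta+\dim x$.

**Noise.** A *Gaussian posterior* is a law $Q=\bigotimes_{i,j}\mathcal N(w_{ij},\sigma_{ij}^2)$ with all $\sigma_{ij}>0$. It is *isotropic* if $\sigma_{ij}=\sigma_i$. Define

$$K=\sum_{i,j}\frac{w_{ij}^2}{w_{ij}^2+\sigma_{ij}^2},\qquad K^\circ=\sum_i\min\Big\{n_i,\frac{\|w_i\|^2}{\sigma_i^2}\Big\}\quad\text{(isotropic case)}.$$

The quantity $K$ is MacKay's number of well-determined parameters [19] at the best prior variances. In dimension $n$,

$$\min_\lambda \mathrm{KL}\big(\mathcal N(w,\sigma^2I)\,\|\,\mathcal N(0,\lambda^2I)\big)=\frac n2\log\Big(1+\frac{\|w\|^2}{n\sigma^2}\Big).$$

Hence $K\le2\,\mathrm{KL}(Q\|P)$ for every centered Gaussian product prior $P$. If $P$ and $Q$ are isotropic, then also $K^\circ\le3\,\mathrm{KL}(Q\|P)$.

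**Problem definition.** A random network $\hat f$ *simulates $Q$ with error $\varepsilon$ at $x$* if the laws of $\hat f(x)$ and $f_\theta(x)$, $\theta\sim Q$, are within $\varepsilon$ in total variation. The *average error* is the mean of this distance over $x\sim\mathcal D$. The randomness of $\hat f$ is drawn once, at pruning time. We seek a simulation with few nonzero weights.

Let $R$ be the risk for any loss in $[0,1]$, and let $R(Q)=\mathbb E_{\theta\sim Q}R(f_\theta)$. Average error $\varepsilon$ gives

$$\mathbb E\,R(\hat f)\le R(Q)+\varepsilon,$$

so some fixed realization has risk at most $R(Q)+\varepsilon$. The relative-error guarantee sought in [1] transfers in the same way. If the noisy network is relatively close to $f_w(x)$ with probability $1-\delta$, then $\hat f$ is equally close with probability at least $1-\delta-\varepsilon$.

## 4 Method

> **Algorithm 1:** Prune$(Q,\gamma,\varepsilon)$, for $\gamma,\varepsilon\in(0,1/2]$
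>
> 1. Compute $s_{ij}$ by EmpiricalSensitivity.
> 2. Compute the budgets $N_i$ by Allocate.
> 3. Independently for each weight, draw $\hat w_{ij}\leftarrow$ Sparsify$(w_{ij},\sigma_{ij},N_is_{ij})$.
> 4. If the size bound of Theorem 5 is exceeded, repeat step 3.

**EmpiricalSensitivity.** In [1], a weight is scored by its share of the pre-activation. We use its share of the noise variance,

$$g_{ij}=\frac{\sigma_{ij}^2a_{ij}^2}{\sum_k\sigma_{ik}^2a_{ik}^2}\qquad(0/0=0).$$

Run the network on $m$ independent pairs $(x,\theta)\sim\mathcal D\times Q$, and let $s_{ij}$ be the largest observed value of $g_{ij}$. Put $S_i=\sum_js_{ij}$, enlarging the scores if necessary so that $S_i\ge1$.

A vector $a_i$ is *covered* if $g_{ij}\le s_{ij}$ for all $j$. The *miss probability* is the probability that some $a_i$ is not covered in a fresh run.

**Allocate.** Set $N_i=C_\gamma\,\varepsilon^{-1}S_i^{-1/3}\big(\sum_kS_k^{2/3}\big)^{1/2}$. This minimizes $\sum_iN_iS_i$ for a given value of $\sum_iN_i^{-2}$.

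**Sparsify$(w,\sigma,q)$.** Let $u=w/\sigma$. If $q=0$, return $0$. Otherwise, if $q\ge1$ or $u^2\ge1/\gamma$, return a draw from $\mathcal N(w,\sigma^2)$. In the remaining case return $\sigma(X_1+X_2+X_3)$, with the terms defined below. Here $\beta=\sqrt{2/(\gamma q)}$, and all auxiliary variables are independent.

- *Mean.* $X_1=uI_1/p$, where $I_1\sim\mathrm{Bern}(p)$ and $p=\max\{q,\,u^2/(u^2+1-\gamma)\}$.
- *Skewness.* Let $m_3=\mathbb E(X_1-u)^3$. Then $X_2=-\mathrm{sgn}(m_3)(2\beta/\gamma)I_2U$, where $I_2\sim\mathrm{Bern}\big(|m_3|\gamma^3/(16\beta^3)\big)$. The variable $U$ equals $2$ with probability $1/3$ and $-1$ otherwise.
- *Variance.* $X_3=\sqrt{v_3/q}\,I_3G$, where $I_3\sim\mathrm{Bern}(q)$, $G\sim\mathcal N(0,1)$ and $v_3=1-\mathrm{Var}X_1-\mathrm{Var}X_2$.

**Dither$(u,B,\delta)$.** This routine replaces Sparsify in Theorems 6 and 7. It builds a sparse random function whose value at each $c\in[-B,B]^n$ is nearly $\mathcal N(\langle u,c\rangle,1)$. If $u=0$, it returns a standard normal constant. Otherwise set

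$$\Delta=\max\{1,B\|u\|_1\},\qquad k=\lceil C\log(1/\delta)\rceil,\qquad h=\frac1{10\Delta k^2},$$

and, for $l=1,\dots,k$,

$$\alpha_l=\frac{2(-1)^{l+1}}{l}\cdot\frac{\binom{2k}{k+l}}{\binom{2k}{k}},\qquad\lambda_l=\frac{\Delta|\alpha_l|}{h},\qquad\Psi(\zeta)=\sum_l\lambda_l\big(\cosh(lh\zeta)-1\big).$$

Make the following independent draws.

- For each $l$, create a Poisson$(\lambda_l)$ number of edges of type $l$.
- Give each edge $e$ a source $j_e$ with $\Pr(j_e=j)=|u_j|/\|u\|_1$, and a threshold $\tau_e$ uniform on $[-\Delta/\|u\|_1,\Delta/\|u\|_1]$. An edge of type $l$ has weight $h_e=lh\,\mathrm{sgn}(\alpha_lu_{j_e})$.
- Let $\omega$ be the function with Fourier transform $\exp(-t^2/2-\Psi(it))$. Draw $b$ with density proportional to $\max\{\omega,0\}$.

If there are more than $2\sum_l\lambda_l+k$ edges, drop them all. Return the function

$$c\mapsto b+\sum_eh_e\,\mathrm{sgn}(c_{j_e}-\tau_e).\tag{1}$$

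## 5 Analysis

We first treat a single neuron and then the whole network. The proofs are in the appendices.

### Empirical sensitivity

Unlike [1], we impose no regularity assumption on the shares. The price is a larger calibration set.

**Lemma 1 (Coverage).** *If there are $T$ distinct functions among the $g_{ij}$, the expected miss probability is at most $T/(m+1)$.*

In a fully connected network with isotropic noise, $T\le2\bar\eta$. Moreover, $S_i$ is at most the largest observed value of $n_i\|a_i\|_\infty^2/\|a_i\|^2$, so it is small when the activations are spread out.

### Error guarantee for Sparsify

Let $\mathrm{Aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. Recall that $d_{TV}\le\sqrt{2(1-\mathrm{Aff})}$.

**Lemma 2 (Sparsify).** *Consider one neuron with budget $N$. Then*

$$\Pr(\hat w_j\ne0)\le(1+2\gamma)\frac{w_j^2}{w_j^2+\sigma_j^2}+3Ns_j.$$

*For every covered $a$, the law of $\langle\hat w,a\rangle$ has affinity at least $1-C'_\gamma/N^2$ with $\mathcal N(\langle w,a\rangle,\sum_j\sigma_j^2a_j^2)$.*

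The rate $N^{-2}$ comes from matching three moments. It is why a budget $N\approx\sqrt\eta$ suffices.

### Error guarantee for Dither

**Lemma 3 (Dither).** *For $\delta\le1/2$, the function (1) has $O\big((1+B^2\|u\|_1^2)\log^3(1/\delta)\big)$ edges. For every $c\in[-B,B]^n$, its value is within $\delta$ of $\mathcal N(\langle u,c\rangle,1)$ in total variation.*

The $\alpha_l$ are the coefficients of a high-order finite difference formula. They make the law of the sampling error almost the same for every $c$. A single random bias can then complete that error to a Gaussian.

### Error propagation

**Lemma 4 (Composition).** *Let two processes generate $z_1,\dots,z_\eta$ from kernels $\mu_i(\cdot\mid z_{<i})$ and $\nu_i(\cdot\mid z_{<i})$.*

*(a) If $d_{TV}(\mu_i,\nu_i)\le\delta_i$ for every history, the joint laws are within $\sum_i\delta_i$.*

*(b) If $\mathrm{Aff}(\mu_i,\nu_i)\ge1-\delta_i$ outside a set of bad histories, the joint laws are within $\sqrt{2\sum_i\delta_i}+\Pr_\nu(\text{a bad history occurs})$.*

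This lemma takes the place of the layer condition numbers of [1].

### Network compression bounds

**Theorem 5 (Pruning law).** *Consider any network, any Gaussian posterior $Q$, and any sensitivities with miss probability $\delta$. Algorithm 1 returns weights $\hat\theta$ for the same architecture that simulate $Q$ with average error $\varepsilon+\delta$ and satisfy*

$$\|\hat\theta\|_0\le(1+4\gamma)K+\frac{C''_\gamma}{\varepsilon}\Big(\sum_iS_i^{2/3}\Big)^{3/2}.$$

With $L$ layers of width $n$ and $S_i\le S$, the second term is an $O_\gamma(S\sqrt{L/n}/\varepsilon)$ fraction of the weights. Dithering reduces it to nearly linear size in two settings.

**Theorem 6 (Sign networks).** *Suppose every neuron has a bias and reads a vector in $\{\pm1\}^{n_i}$. Then every Gaussian posterior is simulated, with error $\varepsilon\le1/2$ at every input, by a network of the same architecture with*

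$$O\big((K+\eta)\log^3(\eta/\varepsilon)\big)$$

*nonzero weights.*

**Theorem 7 (ReLU networks).** *Every isotropic posterior on a ReLU network of depth $L$ is simulated, with error $\varepsilon\le1/2$ at every input, by a ReLU network of depth $O(L\log^2(\bar\eta/\varepsilon))$ with*

$$O\big((K^\circ+\bar\eta)\log^4(\bar\eta/\varepsilon)\big)$$

*nonzero weights. The construction uses no data.*

For example, take $L$ layers of width $n$ and stable rank $r$. Suppose the accuracy survives noise whose operator norm is a constant fraction of that of each layer. Then $K^\circ=O(Lnr)$, so $\tilde O(Lnr)$ weights suffice, however large the Lipschitz constant is.

The next theorem drops Gaussianity and independence of the posterior.

**Theorem 8 (Arbitrary posteriors).** *Let $P$ be a centered isotropic Gaussian prior on a ReLU network, and let $Q$ be any law with $\mathrm{KL}(Q\|P)<\infty$. Then $Q$ is simulated with average error $\varepsilon\le1/2$ by a ReLU network with*

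$$O\Big(\bar\eta\big(\mathrm{KL}(Q\|P)/\varepsilon^2+\log^2(\bar\eta/\varepsilon)\big)\Big)$$

*nonzero weights. The construction uses one draw from $Q$ and at most $\mathrm{KL}(Q\|P)/\varepsilon^2$ unlabeled inputs.*

In particular, suppose a random initialization has risk at most $\alpha$ with probability at least $e^{-k}$, where $k\ge1$. Conditioning $P$ on this event shows that some network with $\tilde O(\bar\eta k/\varepsilon^2)$ weights has risk at most $\alpha+\varepsilon$.

### Lower bounds

**Theorem 9 (Optimality of the pruning law).** *There is an absolute constant $\varepsilon_0>0$ with the following property. In each case below there is a single layer of $\eta=n$ neurons, a Gaussian posterior, a data distribution and a 0–1 loss with $R(Q)\le\varepsilon_0$.*

*(a) Fix $\rho>0$ and let $n\to\infty$ through powers of two. Then $S_i=1$ and $K=n^2\rho^2/(1+\rho^2)$. Every choice of weights with risk at most $2\varepsilon_0$ has at least $(1-o(1))K$ nonzeros.*

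*(b) Let $S\ge1$ be an integer and let $n$ be large. Then $K=0$, and sensitivities with $S_i=4S+1$ have miss probability $e^{-\Omega(n)}$. Every choice of weights with risk at most $2\varepsilon_0$ has $\Omega(Sn^{3/2})$ nonzeros.*

## 6 Conclusion

The effective number of parameters of a flat network is, up to the overheads above, a number of weights that actually suffices to run it. Compression was known to give PAC-Bayes bounds, and our results give implications in the other direction.

There are three limits.

- Unlike [1], we do not treat parameter sharing. Theorem 5 cannot extend to it unchanged, since a pass that applies one matrix to every basis vector can output the matrix itself.
- The losses in Theorem 9 are designed to test the noise, so natural tasks may allow more pruning.
- We do not know whether the product $\bar\eta\cdot\mathrm{KL}$ in Theorem 8 can be improved to a sum.

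## A Proofs of the Lemmas

Throughout, $G$ is standard normal and $\varphi$ is its density.

### A.1 Proof of Lemma 1

The $m$ calibration runs and the fresh run are exchangeable. A given share is therefore strictly largest in the fresh run with probability at most $1/(m+1)$. Take a union bound over the $T$ shares. ∎

### A.2 Proof of Lemma 2

**Moments and sparsity.** Consider a weight in the three-term case. The choice of $p$ gives

$$\mathrm{Var}X_1=u^2(1-p)/p\le1-\gamma,\qquad u^2/p\le u^2+1\le2/\gamma.$$

Since $p\ge q$, it follows that $|X_1-u|\le|u|/p\le\beta$, and so $|m_3|\le\beta$. In particular $\Pr(I_2=1)\le\gamma^3/(16\beta^2)\le q$.

We have $\mathbb EU=0$ and $\mathbb EU^2=\mathbb EU^3=2$. Thus $X_2$ has mean $0$, third moment $-m_3$ and variance $|m_3|\gamma/(2\beta)\le\gamma/2$. Consequently $v_3\in[\gamma/2,1]$, and $X_1+X_2+X_3$ has mean $u$, variance $1$ and third central moment $0$. It is nonzero with probability at most

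$$p+2q\le(1+2\gamma)\frac{u^2}{1+u^2}+3q.$$

In the Gaussian case the right side is at least $1$. This proves the first claim.

**The Laplace transform.** From now on constants may depend on $\gamma$. We may assume that $N$ exceeds such a constant and that $a\ne0$. Put

$$v=\sum_j\sigma_j^2a_j^2,\qquad c_j=\frac{\sigma_ja_j}{\sqrt v},\qquad Y=\frac{\langle\hat w-w,a\rangle}{\sqrt v}.$$

Then $\sum_jc_j^2=1$. Coverage gives $c_j^2\le q_j/N$, where $q_j=Ns_j$. In particular, weights with $q_j=0$ contribute nothing.

The variable $Y$ is a sum of independent centered terms. Some are exactly Gaussian, and the others have the form $V=c_j(X_1-u)$, $c_jX_2$ or $c_jX_3$. Let $b=C/\sqrt N$. The first two kinds are bounded by $b$. The third is a Bernoulli variable times a Gaussian of variance at most $b^2$. In each case

$$\mathbb EV^2\le b^2,\qquad\mathbb E|V|^k\le b^{k-2}\,\mathbb EV^2\,\mathbb E|G|^k\quad(k\ge2).$$

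For complex $\zeta$ with $|\zeta|b$ below a small constant, Taylor expansion gives

$$\log\mathbb Ee^{\zeta V}=\tfrac12\zeta^2\,\mathbb EV^2+\tfrac16\zeta^3\,\mathbb EV^3+O(|\zeta|^4b^2\,\mathbb EV^2).$$

Over all terms, the variances sum to $1$ and the third moments to $0$. With $R=N^{1/4}$ we obtain

$$\mathbb Ee^{\zeta Y}=e^{\zeta^2/2}\big(1+O(|\zeta|^4/N)\big)\qquad(|\zeta|\le2R).\tag{2}$$

**Smoothing.** Conditioned on all variables except the Gaussian ones, $Y$ is normal with some variance $\Gamma$. We have $\gamma/2\le\mathbb E\Gamma\le1$. Also, $\Gamma$ is a constant plus the independent terms $c_j^2v_3I_3/q_j\in[0,1/N]$, whose second moments sum to at most $1/N$. The lower-tail bound for nonnegative summands shows that the event $\mathcal E=\{\Gamma\ge\gamma/4\}$ fails with probability at most $e^{-\gamma^2N/32}$.

Let $\pi$ be the sub-probability density of $Y$ on $\mathcal E$, and let $\Phi(\zeta)=\mathbb E[e^{\zeta Y};\mathcal E]$. Write $\zeta=s+it$ with $|s|\le R$. For $|t|\le R$, (2) and Cauchy–Schwarz give

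$$|\Phi(\zeta)-e^{\zeta^2/2}|\le\frac{C|\zeta|^4}{N}e^{(s^2-t^2)/2}+Ce^{\sqrt N-\gamma^2N/64}.$$

For $|t|>R$, conditional normality gives

$$|\Phi(\zeta)|\le e^{-\gamma t^2/8}\,\mathbb Ee^{sY}\le Ce^{s^2/2-\gamma t^2/8},$$

and $|e^{\zeta^2/2}|$ satisfies the same final bound. By Plancherel's theorem,

$$\int(\pi-\varphi)^2e^{2sy}\,dy\le\frac{C(1+s^8)e^{s^2}}{N^2}\qquad(|s|\le R).$$

Multiply by $e^{-2s^2}$ and integrate over $|s|\le R$. For $|y|\le R$ we have $\int_{-R}^Re^{2sy-2s^2}ds\ge c\,e^{y^2/2}$. Hence

$$\int_{-R}^R(\sqrt\pi-\sqrt\varphi)^2\le\int_{-R}^R\frac{(\pi-\varphi)^2}{\varphi}\le\frac C{N^2}.$$

By (2) at $\zeta=\pm1$ and the bound on $\Pr(\mathcal E^c)$, both $\pi$ and $\varphi$ give $[-R,R]$ mass at least $1-Ce^{-R}$. The affinity is therefore at least $\int_{-R}^R\sqrt{\pi\varphi}\ge1-C/N^2$. ∎

### A.3 Proof of Lemma 3

**The coefficients.** Let $F(y)=\sum_l\alpha_l\sin(ly)$. The binomial expansion

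$$(2\sin(y/2))^{2k}=\binom{2k}k+2\sum_{l=1}^k(-1)^l\binom{2k}{k+l}\cos(ly)$$

shows that $F'(y)=1-(2\sin(y/2))^{2k}/\binom{2k}k$. Thus

$$|F'(y)-1|\le y^{2k},\qquad|F(y)-y|\le|y|^{2k+1}.\tag{3}$$

Since $|\alpha_l|\le2/l$, we have $\sum_l\lambda_l=O(\Delta^2k^3)$, which gives the edge count. By the Poisson Chernoff bound, the edges are dropped with probability at most $e^{-k}$. We may therefore ignore that step.

The identity $l\binom{2k}{k+l}=k\big[\binom{2k-1}{k+l-1}-\binom{2k-1}{k+l}\big]$ telescopes to $\sum_ll^2|\alpha_l|=k$. Therefore

$$\sum_l\lambda_l(lh)^2=v:=\frac1{10k}.$$

Also $lh\le v$ and $|\cosh z-1|\le\frac12|z|^2\cosh(\mathrm{Re}\,z)$, so

$$|\Psi(\zeta)|\le v|\zeta|^2\qquad(|\mathrm{Re}\,\zeta|\le10k).\tag{4}$$

**The sampled sum.** Let $\mu=\langle u,c\rangle$, so that $|\mu|\le\Delta$. The threshold interval contains $[-B,B]$. Hence the signs $\mathrm{sgn}(u_{j_e})\,\mathrm{sgn}(c_{j_e}-\tau_e)$ are independent with mean $\mu/\Delta$. The sum $X$ over edges in (1) is compound Poisson, with

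$$\mathbb Ee^{itX}=\exp\Big(\sum_l\lambda_l\Big[\cos(lht)-1+i\frac\mu\Delta\,\mathrm{sgn}(\alpha_l)\sin(lht)\Big]\Big)=\exp\Big(\Psi(it)+i\mu\frac{F(ht)}h\Big).$$

Convolving $\omega$ with the law of $X-\mu$ therefore gives a function with Fourier transform $e^{-t^2/2+i\vartheta(t)}$, where $\vartheta(t)=\mu(F(ht)/h-t)$. Its difference $d$ from $\varphi$ has transform $D(t)=e^{-t^2/2}(e^{i\vartheta(t)}-1)$. By (3),

$$|D|+|D'|\le\Delta h^{2k}(1+|t|)^{2k+2}e^{-t^2/2}\le100^{-k}e^{4|t|-t^2/2}.$$

The last step uses $\Delta h^{2k}\le(10k^2)^{-2k}$ and $(1+|t|)^{4k}\le k^{4k}e^{4|t|}$. Cauchy–Schwarz with weight $1+y^2$ and Plancherel's theorem give

$$\|d\|_1\le C(\|D\|_2+\|D'\|_2)\le C\,100^{-k}.$$

**The bias.** It remains to show that $\omega$ is almost a probability density. It is a real Schwartz function with integral $1$. Since $\Psi$ is entire and bounded on vertical strips, we may shift the inversion contour. For every real $s$,

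$$\omega(y)=\frac1{2\pi}\int\exp\big(-\zeta y+\zeta^2/2-\Psi(\zeta)\big)\,dt,\qquad\zeta=s+it.$$

For $|y|\le\sqrt k$, take $s=y$. This gives $\omega(y)=\varphi(y)\,\mathbb Ee^{-\Psi(y+iG)}$, and (4) yields

$$\Big|\frac{\omega(y)}{\varphi(y)}-1\Big|\le\mathbb Ee^{v(k+G^2)}-1\le\frac{e^{0.1}}{\sqrt{0.8}}-1<1.$$

So $\omega>0$ on this interval. For $|y|>\sqrt k$, take $s=\sqrt k\,\mathrm{sgn}\,y$. Then (4) gives $|\omega(y)|\le e^{k/2-\sqrt k|y|}$.

The negative part of $\omega$ thus has mass at most $2e^{-k/2}$, and the density of $b$ is within $4e^{-k/2}$ of $\omega$ in $L^1$. Convolution with a probability law does not increase this distance. The total error is $O(e^{-k/2})\le\delta$. ∎

### A.4 Proof of Lemma 4

For (a), couple the two processes optimally at each step for as long as they agree.

For (b), we may assume $\sum_i\delta_i<1$. Let $\mu'$ be the process that uses $\nu_i$ at bad histories and $\mu_i$ elsewhere. Integrating out the coordinates from last to first gives

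$$\mathrm{Aff}(\mu',\nu)\ge\prod_i(1-\delta_i)\ge1-\sum_i\delta_i.$$

The laws $\mu$ and $\mu'$ agree on the set $\mathcal G$ of trajectories with no bad history. For every event $A$,

$$\nu(A)-\mu(A)\le\nu(\mathcal G^c)+\nu(A\cap\mathcal G)-\mu'(A\cap\mathcal G)\le\nu(\mathcal G^c)+\sqrt{2\textstyle\sum_i\delta_i}.\qquad∎$$

## B Proofs of the Compression Bounds

### B.1 Proof of Theorem 5

First ignore step 4, and fix $x$. In both networks, the weights of neuron $i$ are independent of $z_{<i}$, and $z_{<i}$ determines $a_i$. The conditional laws of $z_i$ are therefore the two laws compared in Lemma 2.

Call a history bad if $a_i$ is not covered. Since $\sum_iN_i^{-2}=\varepsilon^2/C_\gamma^2$, Lemma 4(b) gives average error at most $\varepsilon/2+\delta$ for large enough $C_\gamma$.

The size $\|\hat\theta\|_0$ is a sum of independent indicators. Its mean is at most

$$M=(1+2\gamma)K+3\sum_iN_iS_i=(1+2\gamma)K+\frac{3C_\gamma}\varepsilon\Big(\sum_iS_i^{2/3}\Big)^{3/2}.$$

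Since $e^\gamma-1\le\gamma(1+\gamma)$, the Chernoff bound shows that the size exceeds $(1+\gamma)M+\gamma^{-1}\log(2/\varepsilon)$ with probability at most $\varepsilon/2$. This threshold lies below the stated bound for large enough $C''_\gamma$. Step 4 therefore changes the law of $\hat\theta$ by at most $\varepsilon/2$. ∎

### B.2 Proof of Theorem 6

Fix a neuron, and let $K_i$ be its contribution to $K$. Draw the weights with $|w_j|>\sigma_j$ directly from $Q$. There are at most $2K_i$ of them.

Let $J$ be the set of remaining indices. If $J$ is nonempty, put $v=\sum_{j\in J}\sigma_j^2$ and $u=w_J/\sqrt v$. Because $a_j^2=1$, these weights contribute $\sqrt v\,\mathcal N(\langle u,a_J\rangle,1)$ under $Q$. By Cauchy–Schwarz,

$$\|u\|_1^2\le\sum_{j\in J}w_j^2/\sigma_j^2\le2K_i.$$

Replace this contribution by $\sqrt v$ times Dither$(u,1,\varepsilon/\eta)$. On $\{\pm1\}$, each function $\mathrm{sgn}(a_j-\tau)$ is either $a_j$ or a constant, and constants can be moved into the bias. The result is an ordinary neuron with $O((1+K_i)\log^3(\eta/\varepsilon))$ weights. Do this independently for all neurons and apply Lemmas 3 and 4(a). ∎

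### B.3 Proof of Theorem 7

A linear unit or an absolute value can be built from two ReLUs, so we use both freely. Fix a layer with input $a\in\mathbb R^n$, padded with zeros so that $n$ is a power of two. Under $Q$, its outputs are independent with laws $\mathcal N(\langle w_i,a\rangle,\sigma_i^2\|a\|^2)$. Let $\delta=\varepsilon/(4\eta)$.

**The norm.** We first compute a number $r$ with

$$(1-\delta)\|a\|\le r\le\|a\|.\tag{5}$$

In the plane, taking absolute values puts the angle of a vector in $[0,\pi/2]$. If the angle lies in $[0,\psi]$, rotate by $-\psi/2$ and take the absolute value of the second coordinate. The norm is unchanged, and the angle now lies in $[0,\psi/2]$. After $O(\log(n/\delta))$ such steps, the first coordinate is between $1-\delta/n$ and $1$ times the norm.

A binary tree of these gadgets gives (5), with $O(n\log(n/\delta))$ weights and depth $O(\log^2(n/\delta))$. Replacing $\|a\|$ by $r$ in the standard deviation of a Gaussian costs at most $\delta$ in total variation, because the wider density is at least $1-\delta$ times the narrower one.

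**Flattening.** Compute $y=HDa$, where $H$ is the orthogonal Hadamard matrix and $D$ is a diagonal matrix of random signs. The butterfly circuit does this with $O(n\log n)$ weights. Let $B=2\sqrt{2\log(2n/\delta)/n}$. For $a\ne0$, Hoeffding's inequality and (5) give $\|y/r\|_\infty\le B$ with probability at least $1-\delta$.

**The neurons.** If $\|w_i\|^2/\sigma_i^2>n_i$, draw the weights of neuron $i$ from $Q$. Otherwise run Dither$(u,B,\delta)$ with $u=HDw_i/\sigma_i$, and set

$$\hat z_i=\sigma_i\Big(br+\sum_eh_e\,r\,\mathrm{sgn}(y_{j_e}-\tau_er)\Big).$$

This is $\sigma_ir$ times the function (1) at $c=y/r$, and $\sigma_ir\langle u,c\rangle=\langle w_i,a\rangle$. Given any $D$ with $\|c\|_\infty\le B$, the $\hat z_i$ are independent. By Lemma 3 and (5), each is within $2\delta$ of its target law.

Since $B^2\|u\|_1^2\le8\log(2n/\delta)\|w_i\|^2/\sigma_i^2$, the number of edges is at most

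$$M_i=O\big((1+\|w_i\|^2/\sigma_i^2)\log^4(\bar\eta/\varepsilon)\big).$$

**Removing the signs.** Write $t=y_{j_e}-\tau_er$ and $\Lambda=M_i/(\delta B)$. Replace $r\,\mathrm{sgn}\,t$ by

$$\mathrm{ReLU}(\Lambda t+r)-\mathrm{ReLU}(\Lambda t-r)-r.$$

The two expressions agree unless $|c_{j_e}-\tau_e|<1/\Lambda$, which has probability at most $1/(\Lambda B)$. The replacement costs $\delta$ per neuron in total variation and $O(1)$ weights per edge. If $a=0$, every output is $0$, as required.

A layer with $n'$ neurons is thus simulated within $\delta+3n'\delta\le4n'\delta$ for every $a$. Use fresh randomness in each layer and apply Lemma 4(a) to the layers. The total error is at most $4\eta\delta=\varepsilon$. Carrying $a$ and $y$ alongside the norm gadget makes the network layered, at a cost of $O(n\log^2(n/\delta))$ weights per original layer. Summing the sizes finishes the proof. ∎

### B.4 Proof of Theorem 8

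Let $\lambda_i^2$ be the prior variance at neuron $i$, and let $m=\lfloor\mathrm{KL}(Q\|P)/\varepsilon^2\rfloor+1$. Independently draw $\theta\sim Q$, a uniform $t\in\{1,\dots,m\}$, inputs $x_1,\dots,x_{t-1}\sim\mathcal D$, and standard normals $G_i$.

For each layer, let $\Pi$ be the orthogonal projection onto the span of the vectors that the layer reads when $f_\theta$ is run on these inputs. Replace neuron $i$ of that layer by

$$\hat z_i=\langle\theta_i,\Pi a\rangle+\lambda_iG_i\,\|a-\Pi a\|.\tag{6}$$

**The conditional law under the prior.** Fix $x_1,\dots,x_m$, and let $Z_t$ list all pre-activations of $f_\theta$ on $x_t$. Suppose $\theta\sim P$, and reveal the entries of $Z_1,Z_2,\dots$ one at a time. Each entry is a linear functional of one $\theta_i$, and the functional is determined by the earlier entries.

By induction, the $\theta_i$ remain conditionally independent. Each is known on the span of its past inputs, and is centered isotropic Gaussian with variance $\lambda_i^2$ on the orthogonal complement. Hence the conditional law $p_t$ of $Z_t$ given $Z_{<t}$ under $P$ is exactly the law produced by (6) on $x_t$. Since $Q\ll P$, this description holds for $Q$-almost every history.

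**Comparison with the posterior.** Let $q_t$ be the corresponding conditional law under $Q$. The chain rule and data processing give

$$\sum_{t=1}^m\mathbb E_Q\,\mathrm{KL}(q_t\|p_t)\le\mathrm{KL}(Q\|P).$$

Average over $t$ and the inputs. Pinsker's and Jensen's inequalities give

$$\mathbb E\,d_{TV}(q_t,p_t)\le\sqrt{\mathrm{KL}(Q\|P)/(2m)}\le\varepsilon/\sqrt2.$$

Now fix $x_t=x$ and average over $t$ and the history. The mixture of the $q_t$ is the law of the original network at $x$ under $Q$. The mixture of the $p_t$ is the law of the network (6) at $x$. By convexity of total variation, the average error is at most $\varepsilon/\sqrt2$.

**Size.** Each $\Pi$ has rank at most $m-1$, so the linear maps in (6) take $O(\bar\eta m)$ weights in factored form. Compute the norm in (6) once per layer by the gadget (5), with $\delta=\varepsilon/(4\eta)$. This takes $O(\bar\eta\log^2(\bar\eta/\varepsilon))$ further weights. By Lemma 4(a), it adds at most $\varepsilon/4$ to the error. ∎

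## C Proof of Theorem 9

Bonami's lemma [27] states that a polynomial $F$ of degree at most $4$ in independent uniform signs satisfies $\mathbb EF^4\le9^4(\mathbb EF^2)^2$. The Paley–Zygmund inequality then gives $\Pr(F^2\ge\frac12\mathbb EF^2)\ge c_0:=9^{-4}/4$. Consequently

$$\Pr(|F|>t)<c_0\quad\Longrightarrow\quad|\mathbb EF|\le\sqrt2\,t.\tag{7}$$

Set $\varepsilon_0=c_0/13$. In both examples, all weights and biases have noise variance $1/n$, and the biases have mean zero. A competing network outputs $z=\hat Wx+\hat b$. The constant $A$ below is large and independent of $n$ and $S$.

**(a)** Let the mean weight matrix be $W=\rho H$, with entries $\pm\rho/\sqrt n$. Let $x$ be uniform on $\{\pm1\}^n$, with label $y=Wx$. The loss is zero exactly when

$$|\langle z,y\rangle-\rho^2n|\le A\sqrt n\quad\text{and}\quad\big|\|z\|^2-(1+\rho^2)n\big|\le A\sqrt n.$$

Under $Q$ we have $z\sim\mathcal N(y,(1+1/n)I)$ and $\|y\|^2=\rho^2n$. Chebyshev's inequality gives $R(Q)\le\varepsilon_0$. The stated values of $K$ and $S_i$ follow from their definitions.

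If the competitor has risk at most $2\varepsilon_0$, then (7) gives

$$\langle\hat W,W\rangle\ge\rho^2n-O(\sqrt n),\qquad\|\hat W\|_F^2\le(1+\rho^2)n+O(\sqrt n).$$

Cauchy–Schwarz on the support of $\hat W$ gives $\langle\hat W,W\rangle^2\le\|\hat W\|_F^2\,\|\hat W\|_0\,\rho^2/n$. Hence $\|\hat W\|_0\ge(1-o(1))\,n^2\rho^2/(1+\rho^2)$.

**(b)** Let $W=0$, and let the input consist of $S$ blocks of $n$ coordinates. Choose a block uniformly and set the other blocks to zero. Fill the chosen block according to one of three equally likely laws:

1. all zeros, with label $y=0$;
2. independent uniform signs, with label $y=1$;
3. independent copies of $(\xi+\xi')/\sqrt2$ for independent uniform signs $\xi,\xi'$, with label $y=1$.

The loss is zero exactly when

$$\Big|\sum_iz_i^2-yn\Big|\le A\sqrt n\quad\text{and}\quad\Big|\sum_iz_i^4-3yn\Big|\le A\sqrt n.$$

Under $Q$, given $x$, the $z_i$ are independent with law $\mathcal N(0,(\|x\|^2+1)/n)$. Under each of the three laws, $\|x\|^2$ has mean $yn$ and variance at most $n$. So $R(Q)\le\varepsilon_0$ by Chebyshev's inequality. Give each bias sensitivity $1$ and every other weight sensitivity $4/n$. This covers $x=0$ and every possible input with $\|x\|^2\ge n/2$, so the miss probability is $e^{-\Omega(n)}$.

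Suppose the competitor has risk at most $2\varepsilon_0$. At least half of the blocks have conditional risk at most $4\varepsilon_0$. On such a block, each of the three laws has failure probability at most $12\varepsilon_0<c_0$. Let $V$ be the $n\times n$ submatrix of $\hat W$ for that block.

The first law gives $\|\hat b\|^2\le A\sqrt n$. The second law and (7) then give $\|V\|_F^2\ge n-O(\sqrt n)$.

The coordinates under the second and third laws have the same first three moments, while their fourth moments are $1$ and $2$. The two expectations of $\sum_iz_i^4$ therefore differ by exactly $\sum_{i,j}V_{ij}^4$. By (7), this difference is at most $2\sqrt2A\sqrt n$. Cauchy–Schwarz now gives

$$\|V\|_0\ge\frac{\|V\|_F^4}{\sum_{i,j}V_{ij}^4}=\Omega(n^{3/2}).$$

Summing over these blocks proves the claim. ∎
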